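# The Freshness Capacity of Fronthaul-Limited Decentralized F-RANs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest average age of information (AoI) achievable in the decentralized fog radio access network (F-RAN) of Chen, Li and Yang. The network has $M$ content users (CUs), $N$ caching radio heads (eRRHs) and $K$ content providers. In each slot, a CU sends at most $B\le K$ requests in expectation, and an eRRH refreshes requested contents with total probability at most $R\le1$. Links are collision-free, nodes share a clock, and a CU observes only the timestamps of its own replies. We optimize over all history-dependent decentralized policies and prove three results on the minimum AoI $J^*$.

First, for fixed $M,N,B,R$ and $K\to\infty$, we have $J^*\sim K/(2\rho)$ for an explicit *freshness capacity* $\rho$. For integer $B$,
$$\rho=\min\Big\{NR,\ \frac{MBR}{1+(M-1)R}\Big\}.$$
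In the same limit, the stationary policy classes of Chen, Li and Yang have AoI $\Omega(K^2)$. Second, for every network size, $J^*$ is within absolute constant factors of $K/\rho+\sqrt{K/(BR)}$. The square-root term is the cost of locating fresh packets. Neither additional eRRHs nor signaling through timestamps can remove it. Third, when $B$ is an integer and $K/B\to\infty$, with the other parameters varying freely, $J^*\sim K/(2\rho)$ holds if and only if $\rho^2=o(KBR)$.

## I. Introduction

An F-RAN places caches at enhanced remote radio heads (eRRHs), so that content users (CUs) can be served without crossing the fronthaul. When contents change over time, the cached copies must be refreshed from their content providers (CPs). The staleness of a user's copy is measured by the age of information (AoI) [2].

Chen, Li and Yang [1] introduced a decentralized model of such a network. An eRRH can refresh a content only when some CU requests it, and both requests and refreshes are budgeted. Their aim was an optimal decentralized strategy that exploits past observations, and they optimized over two classes of stationary randomized policies. This paper addresses the unrestricted question: *how small can the AoI be when every node may use everything it has observed?*

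There are three difficulties.

- (i) *Requests have two uses.* One request can both collect a cached packet and trigger a new one. Counting deliveries therefore does not give the right lower bound.
- (ii) *Caches are hidden.* A CU does not know which eRRH holds a fresh packet, and each look costs a request.
- (iii) *Timestamps carry messages.* Nodes can signal to each other by delaying or reordering refreshes. A lower bound must hold against every such code.

### A. Related Work

*1) AoI in cache updating systems.* Yates et al. [5] studied a single cache with a constrained update link. Hatami et al. [6] studied a single edge node serving many users whose requests are exogenous. Kaswan, Bastopcu and Ulukus [4] optimized Poisson update rates for one user behind parallel caches. Sang, Li and Ji [7] showed that a user benefits from hearing several independently updated servers. This is the closest antecedent of the search effect studied here.

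*2) Lower bounds and implicit signaling.* In single-hop scheduling, the AoI is at least about half the time needed to serve all sources; see Kadota et al. [8]. Jiang et al. [9] showed that decentralized round robin attains this value asymptotically. Our first result has the same form, and the work lies in identifying and attaining the service rate. Signaling through control actions goes back to Witsenhausen [10]. The idea of encoding information in the timing or order of packets comes from [11], [12].

*3) AoI in decentralized F-RANs.* Zhuang, Yang and Chen [3] let CUs learn which eRRH to ask. They fix the command probabilities and study regret for a myopic reformulation. The closest work is [1], from which we take the network, the age process and the budgets. We differ from it in three respects.

- (i) *Policies.* We allow arbitrary dependence on time, identity and local history.
- (ii) *Size.* The age-aware analysis of [1] has $M=N=K=2$, while ours covers all sizes.
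- (iii) *Bounds.* Paper [1] bounds the AoI of CUs from above. We prove lower bounds together with matching policies.

Our proofs use no result of [1].

### B. Contributions

Throughout, $0<B\le K$ and the network is *fronthaul-limited*, meaning $0<R\le1$. Let $\rho$ be the capacity defined in (6), and put $T=K/\rho$ and $S=\sqrt{K/(BR)}$.

Theorem 1 gives the exact large-library limit: $J^*/K\to1/(2\rho)$ for all fixed $M,N,B,R$. The budget $B$ may be fractional. In the policy that attains the limit, CUs coordinate by writing messages into the order of timestamps. Proposition 2 shows that both policy classes of [1] exceed the optimum by a factor $\Omega(K)$ in this limit.

Theorem 2 is non-asymptotic: $(T+S)/4\le J^*\le 8T+3S$ for all $M,N,K$. A memoryless policy meets the upper bound. The term $S$ comes from a counting inequality that limits every signaling scheme (Lemma 3).

Theorem 3 gives the exact range in which the capacity is attainable when $B$ is an integer and $K/B\to\infty$. In that regime, $J^*\sim T/2$ if and only if $S/T\to0$.

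Section II gives the model, Section III the lower bounds, and Section IV the policies. Section V evaluates the formulas and Section VI concludes. Longer proofs are in the appendices.

## II. System Model

There are $M$ CUs, $N$ eRRHs and $K$ CPs. Every eRRH caches one packet of each CP, and every CU can reach every eRRH without collisions. Slot $t\in\{0,1,\dots\}$ has three stages.

First, CUs send requests. Let $\beta^{(n)}_{mk}(t)\in\{0,1\}$ indicate that CU $m$ requests CP $k$ from eRRH $n$. We require
$$\sum_n\beta^{(n)}_{mk}(t)\le1.\tag{1}$$

Second, eRRH $n$ chooses rates $r_{nk}(t)\ge0$. The rates vanish for CPs not requested from it in this slot, and
$$\sum_k r_{nk}(t)\le R.\tag{2}$$
The eRRH *commands* CP $k$ if $V_{nk}(t)<r_{nk}(t)$, where the $V_{nk}(t)$ are independent and uniform on $[0,1]$. A command replaces the cached packet by one with timestamp $t$.

Third, each request is answered with the packet now cached.

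### A. Age of Information

All initial packets have timestamp $-1$. The age $h_{mk}(t)$ is $t$ minus the largest timestamp of CP $k$ held by CU $m$ at the start of slot $t$. This is the age process of [1]. The average AoI of CUs is
$$J_c=\limsup_{\tau\to\infty}\frac1{\tau MK}\sum_{t=1}^{\tau}\sum_{m,k}\mathbb E[h_{mk}(t)].\tag{3}$$

### B. Decentralized Policies

Each node knows the parameters, its own index and the time. It draws an independent private random seed in each slot. Let $\mathcal F_t$ be generated by all seeds and all variables $V_{nk}$ from slots before $t$.

**Definition 1.** In a *decentralized policy*, a CU's requests are a function of the time, its seeds so far, and the timestamps in its earlier replies. An eRRH's rates are a function of the time, its seeds so far, its earlier commands, and the requests it has received so far, including the current ones. The policy satisfies (1), (2) and
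$$\mathbb E\Big[\sum_{n,k}\beta^{(n)}_{mk}(t)\,\Big|\,\mathcal F_t\Big]\le B\qquad\text{for all }m,t.\tag{4}$$

Both budgets thus apply in every slot, whatever the history, and cannot be saved for later. Given $\mathcal F_t$, the requests of different CUs in slot $t$ are independent.

The oblivious and non-oblivious stationary randomized (OSR and NSR) policies of [1] are special cases. In both classes, each CU requests CP $k$ with a fixed probability $b_k$, independently of the past, and $\sum_kb_k\le B$. The rate given to a requested CP is a number $y_{nk}(t)$ fixed before the slot, with $\sum_ky_{nk}(t)\le R$.

### C. Optimization Problem

We study $J^*=\inf J_c$, where the infimum is over all decentralized policies.

## III. Lower Bounds for All Policies

We first define $\rho$ through a one-slot problem. We then prove two bounds on the distribution of the age.

### A. Closed Form of $\rho$

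A *pattern* is a matrix $x\in[0,1]^{M\times N}$ with row sums at most $B$. Think of $x_{mn}$ as the probability that CU $m$ contacts eRRH $n$. The *load* and *reach* of $x$ are
$$Q(x)=\sum_{m,n}x_{mn},\qquad H(x)=\sum_n\Big(1-\prod_m(1-x_{mn})\Big).$$

Write $B=I+f$ with $I$ an integer and $0\le f<1$, and let $N_0=(N-MI)^+$. Let $\varphi$ interpolate $j\mapsto1-(1-f)^j$ linearly between the integers $j\ge0$. For $0\le Q\le MB$, define
$$\psi(Q)=\begin{cases}\min\{Q,N\},& Q\le MI\ \text{ or }\ N_0=0,\\[2pt] MI+N_0\,\varphi\Big(\dfrac{Q-MI}{fN_0}\Big),&\text{otherwise.}\end{cases}\tag{5}$$
This function is concave, its slopes lie in $[0,1]$, and $\psi(Q)\le\min\{Q,N\}$.

**Lemma 1.** *Every pattern satisfies $H(x)\le\psi(Q(x))$. For each $Q\in[0,MB]$, some mixture of two patterns has average reach $\psi(Q)$ and average load at most $Q$.*

*Proof.* See Appendix A. ∎

**Definition 2.** The *freshness capacity* is
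$$\rho=\max_{0\le Q\le MB}\ \min\Big\{R\,\psi(Q),\ B-\frac{(1-R)Q}{M}\Big\}.\tag{6}$$

If $B$ is an integer, then $\psi(Q)=\min\{Q,N\}$ and
$$\rho=\min\Big\{NR,\ \frac{MB}{M-1+1/R}\Big\}.\tag{7}$$
The first term is the fronthaul limit. The second reflects that $1/R$ requests are needed on average to obtain a new packet, and $M-1$ more to bring it to the other CUs.

We use the notation
$$T=\frac K\rho,\qquad S=\sqrt{\frac K{BR}},\qquad T_0=\frac{K}{\min\{B,NR,MBR\}}.\tag{8}$$
By (6) and $B\le K$, we have $1\le T_0\le T$.

### B. Lower Bounds on $J_c$

Fix a decentralized policy. For integers $0\le d\le t$, let
$$F_t(d)=\frac1{MK}\sum_{m,k}\Pr\big(h_{mk}(t)\le d\big).$$

**Lemma 2.** $F_t(d)\le d/T$.

*Proof.* Consider the requests for a CP that has not yet been commanded in a window of $d$ slots. Such requests are needed to generate packets, but a fraction at least $1-R$ of them return nothing from that window. Appendix B turns this trade-off into (6). ∎

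**Lemma 3.** $F_t(d)\le \dfrac{e\,d(d+1)}{2S^2}$.

*Proof.* The possible observations of one CU form a tree. A branch showing $z$ fresh packets has probability at most $R^z$, whatever the other nodes do. A weighted Kraft inequality then bounds the expected value of $z$. The details are in Appendix C. ∎

**Remark 1.** A CU that ignores its replies finds at most $BRd(d+1)/2$ fresh packets in the window on average. Lemma 3 says that adaptivity and signaling raise this bound by at most the factor $e$. Both lemmas remain true if every eRRH sees the entire past and all current requests.

**Proposition 1.** *For all $M,N,K$, $0<B\le K$ and $0<R\le1$,*
$$J^*\ge\sum_{d\ge0}\Big(1-\min\Big\{\frac dT,\frac{e\,d(d+1)}{2S^2}\Big\}\Big)^+\ge\max\Big\{\frac{T+1}2,\frac{S-1}2\Big\}.\tag{11}$$

*Proof.* The first inequality follows from $\mathbb E[h]=\sum_{d\ge0}\Pr(h>d)$ and Lemmas 2 and 3. With $\theta=T-\lfloor T\rfloor$,
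$$\sum_{d\ge0}\Big(1-\frac dT\Big)^+=\frac{T+1}2+\frac{\theta(1-\theta)}{2T}.$$
Next put $\sigma=S\sqrt{2/e}$. Since $d(d+1)\le(d+\frac12)^2$, the sum in (11) is at least
$$\int_{1/2}^\infty\Big(1-\frac{u^2}{\sigma^2}\Big)^+du\ge\frac{2\sigma}3-\frac12\ge\frac{S-1}2.\qquad∎$$

## IV. Optimal Decentralized Policies

We match Proposition 1 first for a fixed network with a large library, then up to constants for every network, and finally in joint limits.

### A. Large Libraries

**Theorem 1.** *Fix $M,N\ge1$, $B>0$ and $0<R\le1$. Then*
$$\lim_{K\to\infty}\frac{J^*}{K}=\frac1{2\rho}.$$

*Proof.* The lower bound is Proposition 1. For the upper bound, CUs follow optimal patterns to trigger the CPs at the head of a common queue. They spend their remaining requests collecting packets. To keep the queue common, each CU reports its successes by refreshing $\kappa$ reserved CPs in a chosen order. This conveys $\log_2\kappa!$ bits in $O(\kappa)$ slots, so the reports take a vanishing fraction of the time. Appendix D gives the construction and its analysis. ∎

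**Proposition 2.** *Every OSR or NSR policy has $J_c\ge K^2/(16MNBR)$.*

*Proof.* At least $K/2$ CPs have $b_k\le2B/K$. The expected number of commands for these CPs in one slot is at most $a=2MNBR/K$. For $t\ge d$, the expected number of them with age above $d$ at a given CU is therefore at least $K/2-ad$. Hence
$$J_c\ge\frac1K\sum_{d\ge0}\Big(\frac K2-ad\Big)^+\ge\frac K{8a}.\qquad∎$$

**Remark 2.** The gap between Theorem 1 and Proposition 2 does not depend on letting eRRHs see requests before choosing rates. For integer $B$, the policy of Lemma 5 also attains the limit in Theorem 1. It uses no reports, and its eRRHs fix their rates in advance as in [1].

### B. Networks of Any Size

**Theorem 2.** *For all $M,N,K\ge1$, $0<B\le K$ and $0<R\le1$,*
$$\frac{T+S}4\le J^*\le 8T_0+3S\le 8T+3S.$$
*A memoryless policy meets the upper bound. In particular, with absolute constants,*
$$J^*=\Theta\Big(\frac KB+\frac K{NR}+\frac K{MBR}+\sqrt{\frac K{BR}}\Big).$$

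*Proof.* For the lower bound, average the two final terms in (11). The policy assigns each CP to a fixed set of eRRHs, whose size balances search time against refresh time. It is analyzed in Appendix E. ∎

Theorem 2 has two consequences for design.

- (i) Once CPs are suitably assigned to eRRHs, history and coordination improve the AoI by at most a factor of 32.
- (ii) Increasing $N$ beyond $\sqrt{KB/R}$ improves the AoI by at most a constant factor.

**Remark 3.** The term $S$ is caused by hidden caches. If CUs could read all cache timestamps for free, AoI $10T_0$ would be achievable under the same budgets (Appendix E, Step 4). The ratio $S/T_0$ is unbounded. For example, it equals $(KR)^{-1/2}$ when $B=1$ and $M,N\ge1/R$.

### C. When the Capacity Is Attainable

**Theorem 3.** *Consider any sequence of networks with $B$ a positive integer, $0<R\le1$ and $K/B\to\infty$. All five parameters may vary along the sequence. Then*
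$$\frac{J^*}{K/(2\rho)}\to1\quad\Longleftrightarrow\quad\frac{\rho^2}{KBR}\to0.$$

*Proof.* Note that $\rho^2/(KBR)=(S/T)^2$ and $T\ge K/B\to\infty$.

Suppose $S\ge\eta T$ along a subsequence, for a fixed $\eta\in(0,1]$. For $1\le d\le\eta^2T/6$,
$$\frac{e\,d(d+1)}{2S^2}\le\frac{e\,d^2}{\eta^2T^2}\le\frac d{2T}.$$
Then (11) gives
$$J^*\ge\frac T2+\sum_{1\le d\le\eta^2T/6}\frac d{2T}=\frac T2\Big(1+\frac{\eta^4}{72}+o(1)\Big).$$
This proves necessity.

Now suppose $S/T\to0$. Every subsequence has a further subsequence on which $TR$ either tends to infinity or is bounded. Lemmas 5 and 6 in Appendix F give $J^*\le(1+o(1))T/2$ in these two cases. Proposition 1 gives $J^*\ge T/2$. ∎

## V. Numerical Results

The table evaluates (6), Theorem 1 and Proposition 2. No simulation is involved. The first four rows use budget pairs from [1].

| $(M,N,B,R)$ | $\rho$ | $\lim J^*/K$ | Lower bound for OSR and NSR |
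|---|---|---|---|
| $(2,2,0.4,0.4)$ | $8/35$ | $35/16$ | $K^2/10.24$ |
| $(2,2,0.8,0.6)$ | $3/5$ | $5/6$ | $K^2/30.72$ |
| $(2,2,1.6,0.4)$ | $4/5$ | $5/8$ | $K^2/40.96$ |
| $(2,2,1.8,0.6)$ | $6/5$ | $5/12$ | $K^2/69.12$ |
| $(4,1,0.5,0.4)$ | $8/25$ | $25/16$ | $K^2/12.8$ |

Requests are the bottleneck in the first two rows, and the fronthaul is the bottleneck in the next two. In the last row, no CU can request in every slot, so several CUs must overlap to keep the eRRH busy. The capacity is then below the value $4/11$ that (7) would give.

## VI. Conclusions and Future Research

For collision-free F-RANs with $R\le1$, we determined the minimum AoI over all decentralized policies to first order for large libraries, and within absolute constants for every size. For integer $B$ and $K/B\to\infty$, we found exactly when the first-order formula holds.

Several questions remain open: 1) the exact constant when $S$ is comparable to or larger than $T$; 2) Theorem 3 for fractional $B$; and 3) networks with $R>1$ or with unequal budgets.

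## Appendix A: Proof of Lemma 1

**Step 1 (upper bound).** Fix $\lambda\in[0,1]$. The function $H(x)-\lambda Q(x)$ is affine in each row of $x$. It therefore has a maximizer whose rows are vertices of $\{u\in[0,1]^N:\sum_nu_n\le B\}$. Such a row has at most $I$ entries equal to $1$, at most one positive entry equal to $f$, and zeros elsewhere.

At least $N_0$ columns contain no $1$. Select $N_0$ of them, and let $j\le M$ be their total number of positive entries. By concavity of $\varphi$, these columns contribute at most $N_0\varphi(j/N_0)-\lambda fj$, read as $0$ if $N_0=0$. Each other column has reach at most the minimum of $1$ and its load, so it contributes at most $1-\lambda$.

With $Q'=N-N_0+fj$, every pattern $x$ therefore satisfies
$$H(x)-\lambda Q(x)\le\psi(Q')-\lambda Q'.$$
Given $x$, take $\lambda\in[0,1]$ to be a supergradient of $\psi$ at $Q(x)$. The right side is then at most $\psi(Q(x))-\lambda Q(x)$, which proves the bound.

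**Step 2 (attainment).** Place a single $1$ in each of $N-N_0$ columns, with at most $I$ in each row. If $N_0=0$, mixtures of this pattern with the zero pattern suffice.

Otherwise, for $j=0,\dots,M$, add an entry $f$ in each of $j$ rows, spread as evenly as possible over the other $N_0$ columns. The resulting pattern has load $MI+fj$ and reach $\psi(MI+fj)$. The function $\psi$ is linear on $[0,MI]$ and between consecutive loads, so mixtures of these patterns and the zero pattern cover its graph. ∎

## Appendix B: Proof of Lemma 2

The case $d=0$ is trivial. Let $W=\{t-d,\dots,t-1\}$. Let $Y$ count the pairs $(m,k)$ with $h_{mk}(t)\le d$. These are the pairs for which CU $m$ has received a packet of CP $k$ with timestamp in $W$.

Call CP $k$ *open* in slot $s\in W$ if no eRRH commanded it in an earlier slot of $W$. This is determined by $\mathcal F_s$. Let $x_{mn}(s)$ be the probability, given $\mathcal F_s$, that CU $m$ requests some open CP from eRRH $n$ in slot $s$. By (4), $x(s)$ is a pattern. Put
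$$Q=\frac1d\sum_{s\in W}\mathbb E[Q(x(s))]\in[0,MB].$$

The CUs are independent given $\mathcal F_s$. The expected number of eRRHs asked for an open CP in slot $s$ is therefore $\mathbb E[H(x(s))]$. By (2), Lemma 1 and Jensen's inequality, the expected number of distinct CPs commanded in $W$ is at most $Rd\,\psi(Q)$. Hence
$$\mathbb E[Y]\le MRd\,\psi(Q).$$

Each pair counted by $Y$ needs its own request answered with a timestamp in $W$. A request for an open CP $k$ at eRRH $n$ in slot $s$ is not so answered if $V_{nk}(s)\ge R$. The expected number of requests for open CPs is at least $dQ$, and the expected number of all requests is at most $MBd$. Hence
$$\mathbb E[Y]\le MBd-(1-R)dQ.$$

By (6), these two bounds give $\mathbb E[Y]\le Md\rho$. Dividing by $MK$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

Fix CU $m$ and let $W$ be as in Appendix B. Condition on $\mathcal F_{t-d}$ and on all seeds of CU $m$. The variables $V_{nk}(s)$ with $s\in W$ remain independent and uniform.

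**Step 1 (the transcript tree).** List the requests of CU $m$ in $W$ by slot, and within a slot by CP. Give each request $(n,k)$ a symbol. The symbol is the timestamp of the reply if that timestamp lies in $W$ and the CU has not previously received it for this pair $(n,k)$. Otherwise the symbol is $*$.

A reply marked $*$ repeats the CU's previous reply for $(n,k)$ in $W$. If there is no such reply, it is the packet cached at the start of $W$. The symbols so far thus determine all replies so far. They consequently determine whether another request follows, and its slot, eRRH and CP.

The possible complete transcripts are therefore the leaves of a finite tree. A request in the $i$-th slot of $W$ has at most one child marked $*$ and at most $i$ children marked by timestamps.

For a leaf $\omega$, let $Z(\omega)$ be its number of timestamp symbols. Let $A(\omega)$ be the sum of the slot indices $i$ of its requests.

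**Step 2 (probability of a leaf).** The timestamp symbols of $\omega$ specify $Z(\omega)$ distinct triples $(n,k,s)$. The leaf can occur only if $V_{nk}(s)<R$ for all of them. Hence $\Pr(\omega)\le R^{Z(\omega)}$.

**Step 3 (counting leaves).** At a request in the $i$-th slot, give the $*$ edge weight $1/(1+eRi)$ and each timestamp edge weight $eR/(1+eRi)$. The weights leaving any node sum to at most $1$. The products of weights along root-to-leaf paths therefore sum to at most $1$.

The product for $\omega$ is at least $(eR)^{Z(\omega)}\exp(-eRA(\omega))$. By Step 2,
$$\mathbb E[\exp(Z-eRA)]\le\sum_\omega(eR)^{Z(\omega)}\exp(-eRA(\omega))\le1.$$
Apply Jensen's inequality, remove the conditioning, and use (4):
$$\mathbb E[Z]\le eR\,\mathbb E[A]\le eRB\,\frac{d(d+1)}2.$$
At most $Z$ CPs satisfy $h_{mk}(t)\le d$. Dividing by $K$ and averaging over $m$ proves the lemma. ∎

## Appendix D: Proof of Theorem 1

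**Lemma 4.** *Fix $(m,k)$. Consider intervals of $D$ slots starting at times $s+iP$, where $i\ge0$ and $0\le s<P$. Let $E_i$ be independent events, each of probability at least $1-\delta>0$. Suppose that on $E_i$, CU $m$ receives during interval $i$ a packet of CP $k$ generated in that interval. Then the average age of the pair is at most*
$$\frac P2+\frac{P\delta}{1-\delta}+D.$$

*Proof.* Write $t=s+iP+D+u$ with $0\le u<P$. Let $X$ be the number of consecutive failures at the start of the list $E_i,E_{i-1},\dots,E_0$. Then $h_{mk}(t)\le D+u+PX$ and $\mathbb E[X]\le\delta/(1-\delta)$. Average over $u$. ∎

Fix $\varepsilon\in(0,1)$, and put $y=(1-\varepsilon)\rho$ and $L=\lfloor\sqrt K\rfloor$. Implied constants in this appendix may depend on $M,N,B,R,\varepsilon$.

**Step 1 (schedule).** Let $Q^*$ attain (6). Take the mixture given by Lemma 1 for $Q^*$. Dilute it with the zero pattern until its reach is $y/R$, and average over the $M$ cyclic shifts of the rows. Rounding the mixture weights gives patterns $x(1),\dots,x(L)$, drawn from a fixed finite set, such that
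$$R\sum_sH(x(s))=yL+O(1),\qquad q_m:=\sum_{s,n}x_{mn}(s)\le\frac{Q^*L}M+O(1).$$

Reserve $\kappa=\lceil2NL/\log_2L\rceil$ CPs as a *mailbox*. We have $\kappa=o(L)$, and $\kappa!\ge2^{NL}$ for large $K$.

A *frame* consists of a main part of $L$ slots and a report part of fixed length $o(L)$. An *epoch* consists of $\lceil K/(yL)+L^{3/4}\rceil$ frames. At the start of each epoch all nodes restart the protocol. Each CU then sets its copy of the *queue* to the list of non-mailbox CPs in increasing order.

**Step 2 (main part).** A *trial* is a pair $(s,n)$ such that column $n$ of $x(s)$ is nonzero. There are $A=\Theta(L)$ trials, and $A\le NL$. The first $A$ CPs in the queue are matched to the trials in a fixed order. If fewer remain, all of them are matched.

In trial $(s,n)$, CU $m$ requests the matched CP from eRRH $n$ in slot $s$ with probability $x_{mn}(s)$. These choices are independent. In each slot, an eRRH gives rate $R$ to the lowest-indexed requested CP that it has not yet commanded in this epoch. A trial *succeeds* if its CP is commanded. The participating CUs then receive the packet and recognize the success from its timestamp. CPs with successful trials leave the queue at the end of the frame.

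Each CU also collects the packets it missed in the previous frame, from the eRRHs that hold them. In slot $s$ it has a random number of collection opportunities. This number is obtained by unbiased rounding of $B-\sum_nx_{mn}(s)$ to a neighboring integer. A collection concerns a CP that the eRRH has already commanded, so it does not disturb the trials.

**Step 3 (report part).** Let $p=\min\{B,1\}$. The CUs report in turn. The reporter encodes the set of trials it saw succeed as a permutation of the mailbox.

For $\lceil2\kappa/(pR)\rceil$ slots, only the reporter is active. In each slot, with probability $p$, it requests from eRRH 1 the first CP of the permutation not yet refreshed in this turn, if there is one. The eRRH uses rate $R$.

For the next $\lceil2\kappa/p\rceil$ slots, eRRH 1 uses rate $0$. Every other CU reads the mailbox, requesting one unread CP per slot with probability $p$. It recovers the permutation by sorting the timestamps.

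If all reports are completed, every CU knows all successful trials, and the copies of the queue agree. A CU that cannot decode a report stays silent until the next epoch. Constraints (1), (2) and (4) hold whether or not errors occur.

**Step 4 (good epochs).** Call an epoch *good* if all of the following hold.

- (a) Every report is completely written and read.
- (b) In every frame, each CU completes the collections left by the previous frame.
- (c) Every frame starting with at least $A$ queued CPs has between $yL-L^{2/3}$ and $yL+L^{2/3}$ successes.
- (d) No CP fails more than $L^{1/3}$ trials.

We bound the probability of a first violation, using Hoeffding's inequality for (a)–(c).

In (a), a binomial variable with mean at least $2\kappa$ must reach $\kappa$. This fails with probability $\exp(-\Omega(\kappa))$.

In (b), the number of successes missed by CU $m$ is a sum of independent indicators with mean at most $yL-Rq_m+O(1)$. Its collection opportunities have mean $BL-q_m$. By (6), the second mean exceeds the first by at least
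$$\Big(B-\frac{(1-R)Q^*}M-y\Big)L-O(1)\ge\varepsilon\rho L-O(1).$$
The failure probability is thus $\exp(-\Omega(L))$.

In (c), the trials of a frame are independent and have $yL+O(1)$ successes on average. The failure probability is $\exp(-\Omega(L^{1/3}))$.

In (d), each trial succeeds with probability bounded away from $0$. The failure probability for a given CP is $\exp(-\Omega(L^{1/3}))$.

A union bound over $O(L)$ frames and $O(L^2)$ CPs shows that an epoch is good with probability $1-o(1)$. Until a first violation, the protocol depends only on the randomness of the current epoch. Different epochs are therefore good independently.

**Step 5 (timing).** In a good epoch, consider the CP in position $k$ of the initial queue. Let $i$ be the number of frames before it is first matched. During those frames the queue holds more than $A$ CPs, and every CP that leaves is ahead of this one. Thus $i$ is the least number of frames with at least $k-A$ successes in total. By (c) and $K=O(L^2)$,
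$$i=\frac k{yL}+O(L^{2/3}).$$

Once matched, the CP is matched in every frame until it succeeds. By (d) and (b), all CUs have its new packet within $O(L^{1/3})$ further frames. Generation and delivery therefore occur in a deterministic interval of $O(L^{5/3})=o(K)$ slots. For large $K$ this interval lies inside the epoch. For a mailbox CP, the first frame serves as the interval.

Apply Lemma 4 with $P=(1+o(1))K/y$, $D=o(K)$ and $\delta=o(1)$. It gives $\limsup J^*/K\le1/(2y)$. Letting $\varepsilon\to0$ completes the proof. ∎

## Appendix E: Proof of Theorem 2

**Step 1 (policy).** Put $b=B/K\le1$. Assign each CP a set of $L$ eRRHs, as follows.

- If $K\ge N$, take $L=1$, with at most $\lceil K/N\rceil$ CPs per eRRH.
- If $K<N$, take disjoint sets of size $L=\min\{\lfloor N/K\rfloor,\lceil\sqrt{2b/R}\rceil\}$.

In every slot, each CU requests each CP with probability $b$, from a uniformly chosen eRRH in that CP's set. All these choices are independent. Each eRRH divides $R$ equally among the CPs requested from it.

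Requests and commands are i.i.d. over slots. Extend them to negative times, which can only increase the age compared with our initial condition.

Fix $(m,k)$, put $\ell=\lceil L/2\rceil$, and look backward from slot $t-1$. Let $X$ be the number of slots needed to see CU $m$ request CP $k$ from $\ell$ distinct eRRHs. Let $X'$ be the number of further slots needed to see one of these eRRHs command CP $k$. Then $h_{mk}(t)\le X+X'$. Since $L-\ell+1\ge\ell$,
$$\mathbb E[X]=\sum_{i=0}^{\ell-1}\frac L{(L-i)b}\le\frac Lb.$$
Also $\mathbb E[X']=1/p$, where $p$ is the probability of such a command in one slot. We will use
$$\frac1{1-(1-u)^j}\le1+\frac1{ju},\tag{12}$$
which follows from $(1-u)^j\le1/(1+ju)$.

**Step 2 ($K\ge N$).** Suppose the eRRH of CP $k$ hosts $j\le2K/N$ CPs. By symmetry,
$$p=\frac Rj\big(1-(1-b)^{Mj}\big).$$
By (12),
$$\mathbb E[h_{mk}(t)]\le\frac1b+\frac jR+\frac1{MbR}\le4T_0.$$

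**Step 3 ($K<N$).** Let $Z$ count the commands among the $\ell$ eRRHs in one slot. Then $\mathbb E[Z]=\ell R(1-(1-b/L)^M)$.

The commands are pairwise nonpositively correlated, because $(1-2b/L)^M\le(1-b/L)^{2M}$ for $L\ge2$. So $\mathbb E[Z^2]\le\mathbb E[Z]+\mathbb E[Z]^2$. The bound $p\ge\mathbb E[Z]^2/\mathbb E[Z^2]$ and (12) give
$$\frac1p\le1+\frac1{\ell R}\Big(1+\frac L{Mb}\Big).\tag{13}$$

The choice of $L$ gives $L/b\le T_0+\sqrt2S$ and $2/(LR)\le\max\{4T_0,\sqrt2S\}$. Therefore
$$\mathbb E[h_{mk}(t)]\le\frac Lb+1+\frac2{LR}+\frac2{MbR}\le8T_0+3S.$$
This proves Theorem 2.

**Step 4 (Remark 3).** Step 2 covers $K\ge N$. For $K<N$, run the policy in even slots with $L=\lfloor N/K\rfloor$. In odd slots no commands are issued, and each CU requests each CP with probability $b$ from an eRRH holding its freshest copy.

Inequality (13) also holds with $\ell=L$, and then gives $1/p\le4T_0$. Look back first to the CU's last odd-slot request for the CP, and then to the preceding command. The expected age is at most $2/b+2/p\le10T_0$. ∎

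## Appendix F: Policies for Theorem 3

Here $B$ is an integer. Put $\Lambda=\rho/R$. By (7) and (8),
$$1\le\Lambda\le\min\{N,MB\},\qquad \Lambda\Big(R+\frac{1-R}M\Big)\le B,\qquad TR=\frac K\Lambda,\qquad \frac{S^2}T=\frac\Lambda B.\tag{14}$$

**Lemma 5.** *If $B$ is an integer and $TR\to\infty$, then $J^*\le(1+o(1))T/2$.*

*Proof.* Fix an integer $w\ge4$. Put
$$j=w^3,\qquad \ell=\Big\lceil\frac{w^3+w^2}R\Big\rceil,\qquad A=\lfloor\Lambda(w-1)\rfloor\ge\Lambda(w-2).$$

**Step 1 (policy).** A frame consists of $w$ subframes of $\ell$ slots. Split the CPs into batches of at most $j$. Process $A$ batches per frame, in a cycle of $F=\lceil K/(jA)\rceil$ frames, adding empty batches if needed. Since $F\ge TR/w^4\to\infty$, consecutive frames eventually process disjoint sets of CPs.

Number the batches of a frame $1,\dots,A$, and assign them to subframes in consecutive runs of at most $\lceil\Lambda\rceil$. Batch $i$ uses eRRH $i\bmod N$ and is *owned* by CU $i\bmod M$. We have $\lceil\Lambda\rceil\le\min\{N,MB\}$. Within a subframe, the batches thus use distinct eRRHs, and each CU owns at most $B$ of them.

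The owner reserves one request in each slot of the subframe. It requests the first CP of the batch not yet refreshed in that subframe, and the eRRH gives this CP rate $R$. During the next frame, every other CU requests each CP of the batch once from that eRRH, using unreserved requests.

**Step 2 (budget).** A CU owns the same number $a\le A/M+1$ of batches in every frame. Since $j/\ell\le R$, its reserved and collecting requests in a frame number at most
$$\ell a+j(A-a)\le\ell\Big[A\Big(R+\frac{1-R}M\Big)+1\Big]\le\ell\,[B(w-1)+1]\le Bw\ell,$$
where we used (14). They can therefore be scheduled with at most $B$ requests per slot.

**Step 3 (age).** A batch is left incomplete with probability at most $\Pr(\mathrm{Bin}(\ell,R)<j)$, independently across cycles. By Chebyshev's inequality, this is at most $R\ell/(R\ell-j)^2\le2/w$. The period is
$$P=Fw\ell\le T\,\frac w{w-2}\,\frac{R\ell}j+w\ell.$$

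For fixed $w$, we have $w\ell=O(w^4/R)=o(T)$. Lemma 4 with $D=2w\ell$ and $\delta=2/w$ gives $\limsup 2J^*/T\le1+O(1/w)$, with an absolute implied constant. Let $w\to\infty$. ∎

**Lemma 6.** *If $B$ is an integer, $TR$ is bounded, $K/B\to\infty$ and $S/T\to0$, then $J^*\le(1+o(1))T/2$.*

*Proof.* Put $\eta=S/T$ and $G=B\lceil\eta K/B\rceil$, so that $\eta K\le G=o(K)$. Since $\Lambda=K/(TR)=\Omega(K)$, the integer $g=\lfloor\Lambda/G\rfloor$ tends to infinity. Hence $Gg\sim\Lambda$.

**Step 1 (rotation).** Split the CPs into $G$ groups whose sizes differ by at most one. Each group has size $c\sim K/G\to\infty$. Use $Gg\le N$ eRRHs, and let eRRH $i$ serve group $i\bmod G$.

Divide these eRRHs into $\nu=Gg/B\le M$ blocks of $B$ consecutive indices. Since $B\le G$, the eRRHs of a block serve distinct groups.

In slot $t$, CU $m$ sends one request to each eRRH of block $(m+t)\bmod\nu$. It asks for the *current* CP of that eRRH's group. Constraints (1) and (4) hold, and every eRRH in use receives a request in every slot. In each *round* of $\nu$ slots, every CU visits every eRRH in use.

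**Step 2 (phases).** Each group cycles through its CPs, with one current CP per *phase*. An eRRH uses rate $R$ until it issues a command. It then uses rate $0$ until the requested CP changes. If the group's first command of a phase occurs in round $i$, the phase ends after round $i+1$.

Every CU can detect the end locally. After each round, it checks whether it has received a packet of the current CP generated in this phase but before this round. No such packet exists at the end of round $i$ or earlier. During round $i+1$, every CU visits an eRRH that issued the first command, and that copy is unchanged. All CUs thus switch together, each holding a packet generated in the phase.

A phase has length $\nu(1+\Gamma)$, where $\Gamma$ is geometric on $\{1,2,\dots\}$ with parameter $1-(1-R)^{g\nu}$. The phase lengths of a group are i.i.d. By (12), their mean satisfies
$$\mu\le2\nu+\frac1{gR},$$
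and their variance is at most $\mu^2$.

**Step 3 (age).** Fix a CP and one of its phases. Let $Y$ be the total length of that phase and the next $c$ phases, the last of which again belongs to this CP. Between the ends of the first and last of these phases, the age is at most the time since the start of the first. The ages over this stretch sum to at most $Y^2/2$, and
$$\mathbb E[Y^2]\le(c+1)(c+2)\mu^2.$$

The starting times of the CP's phases form a renewal process with mean spacing $c\mu$. Each $Y$ is independent of its own starting time. Wald's argument and the elementary renewal theorem therefore bound the average age by
$$\frac{\mathbb E[Y^2]}{2c\mu}\le(1+o(1))\frac{c\mu}2.$$

Finally, $\nu\le\Lambda/B=\eta^2T$ by (14), and $K/G\le1/\eta$. Thus
$$c\mu\le(1+o(1))\Big(\frac K{GgR}+\frac{2K\nu}G\Big)\le(1+o(1))(T+2\eta T)=(1+o(1))T.\qquad∎$$
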